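# Exact linear programs for short proofs of ideal membership can require superexponential size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cofactor representation with the least number of terms is a shortest proof of an ideal membership. Hofstadler and Verron find such representations with a linear program of singly exponential size, provided that all polynomials involved are pure difference binomials. In this work, we determine how large a linear program must be in general if it is to be *exact*, meaning that its optimal solutions project onto the convex hull of all sparsest representations.

We consider fixed generators over $\mathbb Q$ and ideal elements of degree at most $N$ that have a representation with at most $N$ terms. For the single noncommutative generator $x+y-z$, we show that the worst-case size is $N^{\Theta(N)}$. The lower bound is unconditional, and the upper bound holds for all fixed generators. For commutative generators, and for generators that are pure difference binomials, size $2^{O(N)}$ always suffices.

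## 1. Introduction

An operator identity can be proved by writing a noncommutative polynomial $f$ as a linear combination of products $af_ib$, where the $f_i$ encode the hypotheses and $a,b$ are words. Hofstadler and Verron [HV23] study how to find such a representation with at most $N$ terms. They prove that the problem is NP-complete for unary $N$, and they give an exhaustive algorithm whose exponent is quadratic in $N$. Their practical algorithm instead minimizes the $\ell_1$-norm by linear programming. For fixed generators, a program of size $2^{O(N+\deg f)}$ covers all sparsest representations. It is exact if $f$ and the $f_i$ are pure difference binomials.

One may hope that a better objective function, additional variables or additional constraints would make a program of this size exact in general. NP-completeness does not exclude this, because the program is exponentially large already.

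We show that it is impossible, even for the single hypothesis $A+B=C$. Our main result, Theorem 3.1, says that exact programs for the ideal $(x+y-z)$ can need $N^{\Omega(N)}$ inequalities, with $\deg f\le N$. Up to the constant in the exponent, one cannot do better than to list all candidate supports. We also show that singly exponential size remains possible for arbitrary $f$ if the generators are commutative or pure difference binomials.

The lower bound is obtained in two steps:

1. We give a system of constraints on $U$ unknowns, over an alphabet whose size is a small power of $U$, that forces linear programs of size $U^{\Omega(U)}$ (Section 4).
2. We encode such systems in sparsest representations, spending only a constant number of terms per unknown (Section 5).

The bound concerns programs that describe all sparsest representations. It does not bound the time needed to find one of them. For that problem, the second step gives a randomized reduction from 3-SAT with $V$ clauses to $N=O(V/\log V)$ terms (Corollary 5.5).

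We know of no earlier bound on linear programs for sparsest cofactor representations. Conditional time bounds for sparse regression, with the matrix as part of the input, are given in [GV21]. Conditional bounds of the form $2^{\Omega(N\log N)}$ for other problems appear in [LMS18]. Sparse *elements* of an ideal, a different problem, are treated in [BHK26]. Our use of axis-parallel lines to encode linear constraints is in the spirit of [DO06].

The work closest to Section 4 is that of Göös, Jain and Watson [GJW18]. We use their type of matrix, and their comparison of inputs with different numbers of violated constraints, which goes back to Rothvoss [Rot17]. Their bound of $2^{\Omega(V/\log V)}$ for $V$ bits would give only $2^{\Omega(N)}$ here. The lifting theorems of [GLM+16, KMR17] avoid the logarithmic loss, but they need an alphabet much larger than the number of unknowns, which our encoding cannot accommodate. We combine the two methods.

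## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

### 2.1. Cofactor representations

Fix $f_1,\dots,f_r\in\mathbb Q\langle X\rangle$, with $X$ finite. A *representation* of $f$ is a formal linear combination $\alpha$ of products $af_ib$ whose value $\overline\alpha$ is $f$. The *weight* $\operatorname{wt}(f)$ is the least number of terms in a representation, and $R_0(f)$ is the set of representations attaining it. The commutative definitions are analogous. A *pure difference binomial* is a difference $u-v$ in which each of $u,v$ is a word or zero.

The products in a sparsest representation are linearly independent, so they determine its coefficients. By [HV23, Cor. 3.8], their degrees are at most some $D=\deg f+O(\operatorname{wt}(f))$, where the constant depends on the generators.

### 2.2. Exact linear programs

**Definition 2.1.** A linear program is *exact for $f$* if some linear map sends its set of optimal solutions onto the convex hull of $R_0(f)$. Its *size* is its number of inequalities. We denote the least size of an exact program by $\operatorname{lp}(f)$.

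The program may depend on $f$ in any way and may have real coefficients. If all polynomials are pure difference binomials, the argument in [HV23, Sec. 4.5] shows that their program is exact, when the signature bound is large enough and the optional pruning is omitted.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following form of Yannakakis's theorem [Yan91].

**Lemma 2.2.** Consider affine functions that are nonnegative on $R_0(f)$. The matrix of their values at any points of $R_0(f)$ has nonnegative rank at most $\operatorname{lp}(f)+1$.

### 2.3. Standard tools

We write $I(\cdot\,;\cdot)$ for mutual information. The first two facts also hold conditionally.

- **(F1)** If $Y_1,\dots,Y_n$ are independent and $i$ takes at most $R$ values, then $\sum_\nu I(i;Y_\nu)\le\log R$.
- **(F2)** If each of the sets $S(i)$ has probability at most $2^{-s}$ under the law of $Y$, then $\Pr[Y\in S(i)]\le (I(i;Y)+1)/s$.
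- **(F3)** A multilinear polynomial $F$ of degree $d$ in independent uniform signs satisfies $\|F\|_s\le s^{d/2}\|F\|_2$ for $s\ge2$ [OD14, Thm. 9.21].
- **(F4)** For all large $k$ there is a cubic graph on $2k$ vertices in which every set $S$ of at most $k$ vertices is left by at least $|S|/6$ edges [Bol88].
- **(F5)** A $t\times t$ array on $2t$ symbols, with no repetition in a row or column, extends to a Latin square of order $2t$ [Rys51].

## 3. Size of exact linear programs

**Theorem 3.1.** Fix finitely many generators over $\mathbb Q$, and consider ideal elements $f$ with $\deg f\le N$ and $\operatorname{wt}(f)\le N$.

1. We always have $\operatorname{lp}(f)\le O(N)^N$.
2. In the commutative setting, $\operatorname{lp}(f)\le2^{O(N)}$.
3. If the generators are pure difference binomials, then $\operatorname{lp}(f)\le2^{O(N)}$.
4. For the single generator $x+y-z\in\mathbb Q\langle x,y,z\rangle$, there is $c>0$ such that, for every large $N$, some such $f$ satisfies $\operatorname{lp}(f)\ge N^{cN}$.

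The polynomials in the last part are homogeneous and have integer coefficients with $N^{O(1)}$ bits. We prove that part in Sections 4 and 5, and the third part in Section 6.

*Proof of parts 1 and 2.* A polytope with $R$ vertices is the image of a simplex with $R$ inequalities, so it suffices to bound $|R_0(f)|$. Let $s$ be the total number of terms in the generators. A word of length at most $D$ occurs in at most $\Delta=s(D+1)$ products $af_ib$. In the commutative setting we can take $\Delta=s$.

Given $\alpha\in R_0(f)$, put the at most $sN$ monomials of $f$ in a queue. If the first monomial occurs in an unvisited product of $\alpha$, visit this product and append its monomials. Otherwise, delete the first monomial. Repeat until the queue is empty.

The unvisited terms share no monomial with $f$ or with a visited term. They therefore sum to zero, so there are none. The run has at most $(2s+1)N$ steps. It is determined by the types of these steps and by at most $N$ choices among $\Delta$ products. Hence $|R_0(f)|\le2^{O(N)}\Delta^N$. ∎

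## 4. A matrix of large nonnegative rank

In this section $r\ge1$ is a fixed integer, $k$ tends to infinity, $Q=k^{16}$, and $H$ is a graph as in (F4).

The de Bruijn graph has *nodes* $[k]^r$ and *arcs* $[k]^{r+1}$, each arc leading from its prefix to its suffix. For every node $\nu$, take a copy $H_\nu$ of $H$. Label $k$ of its vertices by the arcs entering $\nu$ and the others by the arcs leaving $\nu$. Identifying equally labelled vertices gives a connected multigraph $G$ on $[k]^{r+1}$, with six edge ends at each vertex.

Give every edge $e$ of $G$ a *pointer* $p_e\in[Q]$ and a *table* $t_e\colon[Q]\to\mathbb F_2$. We write $p_\nu,t_\nu$ for the data on $H_\nu$. The vector $\partial_\nu(p,t)\in\mathbb F_2^{V(H)}$ records, at each vertex of $H_\nu$, the sum of $t_e(p_e)$ over the incident edges of $H_\nu$. It has even Hamming weight.

A *pattern* is a family $w=(w_\nu)$ of vectors of even weight. Let $\operatorname{viol}(w)\in\mathbb F_2^{V(G)}$ be the sum of all $w_\nu$ and one fixed unit vector. It has odd weight, and every vector of odd weight arises in this way. Define
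$$M(p,t)=|\operatorname{viol}(\partial(p,t))|-1\ \ge 0 .$$

**Proposition 4.1.** There is $\delta=\delta(r)>0$ such that, for large $k$, every submatrix formed by at least $99\%$ of the rows $p$ of $M$ has nonnegative rank at least $Q^{\delta k^{r+1}}$.

The usual lifting argument needs $Q$ to exceed the number of edges. We apply it to one copy of $H$ at a time, and use that any two vertices of $G$ are joined through boundedly many copies.

### 4.1. One copy of $H$

The next two lemmas are versions of the density-restoring partition and the uniform marginals lemma of [GPW17]. For a nonnegative function $a$, we call $a(C)=\sum_{p\in C}a(p)$ the *mass* of $C$. Let $\theta>0$ be a constant, to be chosen later.

**Lemma 4.2.** Let $a\ge0$ be a function on $[Q]^{E(H)}$. Its domain can be partitioned into

- a *heavy set*, containing at most a fraction $Q^{-\theta k}$ of the points;
- a *residue*, carrying at most a fraction $Q^{-\theta k}$ of the mass;
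- *cells* $C$ of positive mass. The points of a cell agree on a set $J$ of at most $4\theta k$ edges, and for $I$ disjoint from $J$, every value of $p_I$ has mass at most $Q^{-|I|/2}a(C)$ in $C$.

*Proof.* We may assume that the total mass is $1$. Call a point heavy if its mass exceeds $Q^{\theta k}$ times the average, and remove the heavy points.

While the remaining mass $\lambda$ exceeds $Q^{-\theta k}$, choose a maximal $J$ such that some value of $p_J$ has remaining mass at least $\lambda Q^{-|J|/2}$. Remove the points with this value as a cell. Maximality gives the condition on $I$. As the cell has no heavy point, $Q^{-\theta k-|J|/2}\le a(C)\le Q^{\theta k-|J|}$, so $|J|\le4\theta k$. ∎

We fix one such partition for every function $a$.

**Lemma 4.3.** Let $E\subseteq E(H)$, and let $u\ge0$ be a function on $[Q]^E$ such that every value of $p_I$ has mass at most $Q^{-|I|/2}$, for all $I\subseteq E$. Put $\varepsilon=8/k$. Then all but a fraction $2^{-k^4}$ of the tables $t$ satisfy
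$$\Big|\,2^{|E|}\,u\big(\{p: t_e(p_e)=\zeta_e\text{ for }e\in E\}\big)-u\big([Q]^E\big)\Big|\le\varepsilon\quad\text{for all }\zeta\in\mathbb F_2^E .$$

*Proof.* By Fourier inversion, the left side is at most $\sum_{I\ne\emptyset}|F_I(t)|$, where $F_I(t)=\sum_pu(p)\prod_{e\in I}(-1)^{t_e(p_e)}$. This is a multilinear polynomial of degree $|I|$ in independent signs, and $\|F_I\|_2^2\le Q^{-|I|/2}$.

For $s=k^4$, (F3) gives $\|F_I\|_s\le k^{-2|I|}$. So the $s$-norm of the sum is at most $(1+k^{-2})^{3k}-1\le\varepsilon/2$. Apply Markov's inequality to its $s$th power. ∎

### 4.2. Comparing three and five violations

Suppose that $\sum_{i=1}^Ra_i(p)b_i(t)=M(p,t)$ on $99\%$ of the rows, with $a_i,b_i\ge0$. Set $a_i=0$ on the other rows.

Let $\mu_w$ be the uniform distribution on the pairs with $\partial(p,t)=w$. Under $\mu_w$, the blocks $(p_\nu,t_\nu)$ are independent and $p$ is uniform. Each block is uniform on a fraction $2^{1-2k}$ of its possible values, so $I(p_\nu;t_\nu)\le2k$.

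As in [BJKS04], toss a fair coin at each node to decide whether $p_\nu$ or $t_\nu$ is *revealed*. For a set $W$ of nodes, let $Z_W$ consist of the coins and revealed values outside $W$. Given $Z_W$, the hidden values outside $W$ are independent. Averaging $a_i(p)b_i(t)$ over them therefore gives a product
$$a_i^W(p_W)\,b_i^W(t_W).$$
These functions, and the law of $Z_W$, depend on $w$ only outside $W$.

**Spiders.** Choose a *root* node and five arcs $v_1,\dots,v_5$, all uniformly and independently. The $j$th *leg* is the walk from the root that appends the letters of $v_j$. It passes through $r$ further nodes and leaves the last of them by the arc $v_j$. Let $W$ consist of the root and these nodes. With probability $1-O(1/k)$, the spider is *proper*, meaning that $|W|=5r+1$.

For a pair $P=\{j,j'\}\subseteq[5]$, let $W_P$ consist of the $2r+1$ nodes on these two legs. At each such node $\nu$, the legs use two vertices of $H_\nu$. Let $\varphi_P$ be the pattern with ones at these vertices. Adding $\varphi_P$ to a pattern changes its violations exactly at $v_j$ and $v_{j'}$. (For improper spiders, add the contributions modulo $2$.)

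Choose $w$ uniformly subject to $\operatorname{viol}(w)$ being the sum of the unit vectors at $v_1,\dots,v_5$, and put $w_P=w+\varphi_P$.

**Good sets.** Fix a proper spider, $w$, $Z_W$ and $i$. For each $\nu\in W$, partition every fibre $a_i^W(p_{W\setminus\nu},\cdot)$ by Lemma 4.2. Let $A_P$ be the set of $p_W$ such that, for every $\nu\in W_P$:

> $(*)$ The point $p_\nu$ lies in a cell of its fibre, and the two vertices of $\varphi_P$ at $\nu$ are connected in $H-J$, where $J$ belongs to this cell.

For each fibre $a$ at $\nu$ and each of its cells $C$, apply Lemma 4.3 with $E=E(H)\setminus J$ to the restrictions of $a/a(C)$ to $C$, to $C\cap A_P$ and to $C\cap A_P\cap A_{P'}$, for all $P,P'$. There are $Q^{O(k)}$ such functions. Hence the set $T_\nu$ of tables $t_\nu$ that fail for one of them has density at most $2^{-k^3}$.

Let $B_P$ be the set of $t_W$ with $t_\nu\notin T_\nu$ for all $\nu\in W_P$, and put $\mathcal G_P=A_P\times B_P$.

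For a pattern $w'$ that agrees with $w$ outside $W$, and a set $\mathcal G$ depending on $i$ and $Z_W$, define
$$\Phi(\mathcal G,w')=\mathbb E\sum_ia_i(p)\,b_i(t)\,\mathbf 1_{\mathcal G}(p_W,t_W),$$
the expectation being over $\mu_{w'}$ and the coins. Note that $\Phi(\text{all},w')\le|\operatorname{viol}(w')|-1$.

**Lemma 4.4.** For every proper spider and every choice of $w$, we have $\sum_P\Phi(\mathcal G_P,w_P)\le16+o(1)$.

*Proof.* Let $\mathcal G=A\times B$ be $\mathcal G_P$ or $\mathcal G_P\cap\mathcal G_{P'}$. Let $w''$ arise from $w'$ by adding the component of $\varphi_P$ at one node $\nu\in W_P$.

Fix $i$, $Z_W$, $t_W\in B$, $p_{W\setminus\nu}$, and a cell $C$ of the corresponding fibre $a$ that meets $A$. The values $t_e(p_e)$ for $e\in J$ are constant on $C$. Let $\pi$ be the fraction of their completions to all edges of $H_\nu$ that give $\partial_\nu=w'_\nu$. Switching the values along a path in $H-J$, which exists by $(*)$, shows that $w''_\nu$ gives the same fraction.

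By Lemma 4.3, the points of $C\cap A$ with $\partial_\nu=w'_\nu$ have mass $\pi\big(a(C\cap A)\pm\varepsilon a(C)\big)$, and the same holds for $w''_\nu$. The points of $C$ with $\partial_\nu=w'_\nu$ have mass at least $(1-\varepsilon)\pi a(C)$. Summing over everything that we fixed gives
$$|\Phi(\mathcal G,w')-\Phi(\mathcal G,w'')|\le3\varepsilon\,\Phi(\text{all},w').$$

We apply this boundedly many times, starting from $w$, so all patterns involved have $O(1)$ violations. We obtain $\Phi(\mathcal G_P,w_P)=\Phi(\mathcal G_P,w)+o(1)$. For disjoint $P,P'$, the pattern $w+\varphi_P+\varphi_{P'}$ has one violation, and therefore
$$\Phi(\mathcal G_P\cap\mathcal G_{P'},w)=\Phi(\mathcal G_P\cap\mathcal G_{P'},\,w+\varphi_P+\varphi_{P'})+o(1)=o(1).$$
Among any five pairs in $[5]$, two are disjoint. Thus $\sum_P\Phi(\mathcal G_P,w)\le4\,\Phi(\text{all},w)+o(1)\le16+o(1)$. ∎

**Lemma 4.5.** There are $\theta,\delta>0$ with the following property for large $k$. If $R<Q^{\delta k^{r+1}}$, then for every $P$ the expectation of $\Phi(\mathcal G_P,w_P)$, counted as zero for improper spiders, is at least $1.8$.

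*Proof.* Draw the spider, $w_P$, a pair $(p,t)$ from $\mu_{w_P}$, and the coins. Then draw an index $i\in[R]$ with probability $a_i(p)b_i(t)/2$, and put $i=0$ with the remaining probability. We have $\Pr[i=0]\le0.01+o(1)$. We must show that, with probability at least $0.9$, the spider is proper, $i\neq0$ and $(p_W,t_W)\in\mathcal G_P$.

Given the spider, $w_P$ is uniform subject to its violations, which depend only on the three arcs $v_j$ with $j\notin P$. So the root and the two legs in $P$ are independent of $(w_P,p,t,i)$ and of the coins. Fix one of the $2r+1$ places on these legs, and let $\nu$ be the node there. It is uniformly distributed.

Apply (F1) to the hidden values, given $w_P$ and all coins and revealed values. Use also $I(i;p_\nu)\le I(i;p_\nu\mid t_\nu)+I(p_\nu;t_\nu)$ and its symmetric version. We get
$$I(i;p_\nu\mid\nu,w_P,Z_\nu)+I(i;t_\nu\mid\nu,w_P,Z_\nu)\le\frac{2\log(R+1)}{k^r}+4k\le3\delta k\log Q. \tag{1}$$
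Conditioning on the whole spider does not change these quantities, because $(p,t,i)$ is generated from $w_P$ alone.

*Tables.* Every possible set $T_\nu$ has probability at most $2^{2k-k^3}$ under $\mu_{w_P}$. By (1) and (F2), $t_\nu\in T_\nu$ has probability $o(1)$.

*Pointers.* First consider the partition of $a_i^{\{\nu\}}$. It depends on $\nu,w_P,Z_\nu,i$ and not otherwise on the spider. Condition $(*)$ can fail for this partition in three ways.

- The point $p_\nu$ is heavy. By (1) and (F2), this has probability at most $4\delta/\theta$.
- It lies in the residue. Bound the law of $(p_\nu,t_\nu)$ under $\mu_{w_P}$ by $2^{2k}$ times the uniform law, and sum over $i$. The probability is at most $2^{2k}Q^{-\theta k}\max M=o(1)$.
- The set $J$ separates the two vertices. By (F4), the components of $H-J$ with at most $k$ vertices contain at most $12|J|\le48\theta k$ vertices in total, and there is at most one other component. Given $\nu$ and $J$, each of the two vertices is uniform on a set of $k$ vertices. So the probability is at most $96\theta$.

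Now suppose that the spider is proper and that all coins in $W\setminus\nu$ reveal pointers. Then $a_i^{\{\nu\}}$ is precisely the fibre $a_i^W(p_{W\setminus\nu},\cdot)$. These coin values have probability $2^{-5r}$, and condition $(*)$ for the fibre does not depend on the coins in $W$. Hence $(*)$ fails at $\nu$ with probability at most $2^{5r}(4\delta/\theta+96\theta)+o(1)$.

Choose $\theta$ and then $\delta$ so that the sum of this bound over the $2r+1$ places is at most $0.05+o(1)$. ∎

*Proof of Proposition 4.1.* There are ten pairs $P$. If $R<Q^{\delta k^{r+1}}$, the two lemmas give $18\le16+o(1)$. ∎

## 5. Encoding constraints in sparsest representations

From now on $g=x+y-z$. Let $q$ be a large power of two, $U=q^{23}$ and $V=U\log q$. A *bit system* has $U$ unknowns with values in $\{0,\dots,q-1\}$, and $O(V)$ linear equations in their $V$ binary digits. Each equation has at most three terms, coefficients $\pm1$, and right-hand side $0$ or $1$.

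**Theorem 5.1.** From a bit system, a randomized polynomial-time algorithm constructs $N=O(U)$, a homogeneous integer polynomial $f\in(g)$ with $\deg f\le N$, a representation of $f$ with at most $N+1$ terms, and linear forms $\pi_{u,c}$, such that the following holds.

1. Every representation $\alpha$ of $f$ with at most $N$ terms has exactly $N$ terms. It *encodes* a solution $\xi$, in the sense that $\pi_{u,c}(\alpha)$ is $1$ if $\xi_u=c$ and $0$ otherwise.
2. Each fixed solution is encoded by such a representation with probability at least $0.99$.

We first turn the system into one equation of a special form. We then store its bits in Latin squares, make sparsest representations choose these squares, and let further terms test the equation. Put
$$m=2q^2,\qquad s=\tfrac14q^4\log q .$$

### 5.1. Translation into a single equation

**Lemma 5.2.** In polynomial time one can compute $n=O(V/s)$, nonzero integers $a_1,\dots,a_n$, an integer $\tau$, and positive integers $\mu_1,\dots,\mu_{4s}$ with $O(s^4)$ bits, with the following property. The solutions of the bit system, written row by row, are exactly the upper left $(V/s)\times s$ blocks of the matrices $X\in\{0,1\}^{n\times4s}$ satisfying
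$$\sum_ja_j\,\mu(X_j)=\tau,\qquad\text{where }\mu(X_j)=\sum_c\mu_cX_{j,c}. \tag{2}$$

*Proof.* Start with $3V/s$ rows. In the first $3s$ columns, use three diagonal blocks for three copies of the bits, and require all other entries of these columns to vanish. Require the copies to agree, and read the $i$th term of each original equation from the $i$th copy.

Given the vanishing conditions, each of these $O(V)$ equations can be written as
$$\sum_je_j\lambda(X_j)+e_0=0, \tag{3}$$
where one form $\lambda$, the sum of the at most three columns involved, is applied to all rows. The vanishing conditions themselves also have this shape. The left side is always less than $16$ in absolute value, and there are $O(s^3)$ forms $\lambda$.

Combine up to $s$ equations with the same $\lambda$, using the multipliers $1,16,\dots,16^{s-1}$. This gives an equivalent system of $O(V/s)$ equations of shape (3), with left sides less than $16^s$ in absolute value. Arrange them in a table with $O(V/s^4)$ rows and $O(s^3)$ columns, so that column $\gamma$ uses a single form $\lambda_\gamma$. Fill empty places with trivial equations.

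Let $K_\gamma$ be the least power of the $\gamma$th prime that is at least $16^s$. The product $K=\prod_\gamma K_\gamma$ has $O(s^4)$ bits. By Chinese remaindering, choose $\mu_c\in(2^sK,\,2^sK+K]$ for $c\le3s$, congruent modulo each $K_\gamma$ to the $c$th coefficient of $\lambda_\gamma$. Put $\mu_{3s+c}=2^{c-1}K$ for $c\in[s]$. Each row of the table is now equivalent to one congruence
$$\sum_je'_j\mu(X_j)+e'_0\equiv0\pmod K,\qquad 1\le e'_j\le K. \tag{4}$$
Its left side is positive and less than $2^{s\kappa}K$, for some $\kappa=O(s^3)$.

For each congruence, add matrix rows $Y_i,Y'_i$ for $0\le i<\kappa$, with the equations $\mu(Y_i)+\mu(Y'_i)=(2^s-1)K$. These force the first $3s$ entries of both rows to vanish, and allow $\mu(Y_i)/K$ to be any integer in $[0,2^s)$. So (4) can be replaced by the equation stating that its left side equals $\sum_i2^{si}\mu(Y_i)$. In total, this adds $O(V/s)$ rows.

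Finally, combine all equations using powers of an integer that exceeds all their coefficients and possible values. Every matrix row occurs in some equation, so the resulting $a_j$ are nonzero. ∎

### 5.2. Latin squares as sparsest representations

We call a product $agb$ a *line*. Its *upper words* are $axb$ and $ayb$, and its *lower word* is $azb$. A position of a word is *marked* if its letter is not $z$.

We use words of one common length. Their positions form a block $\Pi_0$ of size $n$, blocks $\Pi_1,\Pi_2,\Pi_3$ of size $m$, and some auxiliary positions. A word of this length is *active* if it has a mark in $\Pi_0$.

For $j\in[n]$, $b\in[m]^3$ and a word $u$ of length four, let $u_{j,b}$ have the letters of $u$ at positions $j,b_1,b_2,b_3$ of the four blocks, and $z$ elsewhere. We extend this notation to polynomials and to combinations of lines.

The eight lines
$$\ell_1,\dots,\ell_8=xgxx,\ xygx,\ xyyg,\ gyyy,\ ygyy,\ yxgy,\ yxxg,\ gxxx$$
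form an *octagon*: viewed as edges between their upper words, they are an induced cycle in the cube $\{x,y\}^4$. For $\Omega=\sum_i(-1)^i\ell_i$ and $h=zxxx+zyyy$, we have
$$\overline\Omega=(xzxx+yzyy)-(xyzx+yxzy)+(xyyz+yxxz)-h. \tag{5}$$
Since $h_{j,b}$ does not depend on $j$, we denote it by $h_b$.

We view a Latin square as a subset of $[m]^3$ in which any two coordinates determine a unique triple. For a tuple $L=(L_1,\dots,L_n)$ of Latin squares, put
$$\alpha_L=\sum_ja_j\sum_{b\in L_j}\Omega_{j,b}.$$
This has $8nm^2$ terms. By (5), the active part of $\overline{\alpha_L}$ does not depend on $L$. We call its $6nm^2$ words *terminals*.

**Lemma 5.3.** Every combination of at most $8nm^2$ lines whose value has this active part equals $\alpha_L$ for some $L$.

*Proof.* Each terminal has three marks. A triple of positions carries either no terminal, or two terminals that differ in all three letters. In particular, no line contains two terminals.

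For each terminal, choose a line of the combination that contains it, and call this line *primary*. The at most $2nm^2$ other lines are *secondary*.

View each line as an edge of the cube $\{x,y\}^S$, where $S$ is the set of marked positions of its upper words. Let $\Gamma$ be the graph of primary lines. Its edges lie in three kinds of cubes.

1. If $|S|=3$, there are at most two primary edges, starting at antipodal terminals. They are disjoint.
2. If $S$ has one position in each block and no others, the primary edges lie on the paths $\ell_1\ell_2\ell_3$ and $\ell_5\ell_6\ell_7$ of the octagon.
3. For any other $S$ with $|S|=4$, the edges whose lower word is a terminal form at most two induced paths. Each has at most two edges, and no edge of the cube joins them.

To see the last claim, note that at most two triples in $S$ carry terminals. If there are two, they differ by exchanging positions in one block, so they carry the same two letter patterns. The edges of each pattern form a path, and the two patterns differ in both remaining positions.

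Thus the components of $\Gamma$ are paths. An *end* is a vertex of degree one that is not a terminal. An end is active, so its coefficient must cancel. It lies in only one primary line, because the lower word of a primary line is a terminal or has two marks. Hence every end lies in a secondary line.

Let each component divide a charge equal to its number of edges evenly among its ends. The total charge is $6nm^2$. An end has charge $3/2$ if it belongs to one of the complete paths in case 2, and at most $1$ otherwise.

We bound the charge contained in a secondary line with cube $\{x,y\}^S$.

- If $|S|\le3$, it is at most $2$. If $|S|\ge5$, it is at most $3/2$.
- If $|S|=4$ and at most one upper word is an end, it is at most $3/2+1$.
- If $|S|=4$ and both upper words are ends, the line lies on an octagon or on a path from case 3. Its lower word is then a terminal or inactive, so it is not an end. The charge is at most $3$. Equality requires the line to be $\ell_4$ or $\ell_8$ in an octagon whose paths $\ell_1\ell_2\ell_3$ and $\ell_5\ell_6\ell_7$ are both primary.

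It follows that there are exactly $2nm^2$ secondary lines, all attaining equality. Since every end is covered, the lines form complete octagons, and every terminal lies in exactly one of them. For each $j$, the triples $b$ of these octagons therefore form a Latin square. Cancellation at the octagon vertices forces alternating coefficients, and the terminals force the common factor $a_j$. ∎

### 5.3. Testing the equation

Call $Z\in\mathbb Q^{[m]^3}$ *balanced* if its sum over any one coordinate vanishes for all values of the other two. The difference of the indicator vectors of two Latin squares is balanced.

**Lemma 5.4.** Let $\omega\colon[m]^3\to\{0,\dots,2^\beta-1\}$. Using $O(m^3\beta)$ auxiliary positions, one can construct a line $\Lambda$ and a set $\mathcal B$ of $O(m^3\beta)$ linearly independent lines, all without active words, such that for all balanced $Z$ and all $\sigma\in\mathbb Q$,
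$$\sum_bZ_bh_b-\sigma\Lambda\in\operatorname{span}\mathcal B\iff\sum_bZ_b\,\omega(b)=\sigma .$$

*Proof.* We first build a set $\mathcal A$ that may contain single words as well as lines. Start with a word $e$ that has one auxiliary mark $x$, and give it the value $\psi(e)=1$. Further words receive values by two rules:

- A word without a value may receive the value $0$. The word is added to $\mathcal A$.
- If exactly two words of a line have values, the third may receive the value that makes $\psi$ vanish on the line. The line is added to $\mathcal A$.

At every stage, $\psi$ vanishes on $\mathcal A$, and every word $u$ with a value satisfies $u\equiv\psi(u)e$ modulo $\operatorname{span}\mathcal A$.

*Copying.* Suppose that $u$ has a value, $u'$ has none, and their marked positions are disjoint. Walk from $u$ to $u'$ as follows: mark a fresh position, erase the marks of $u$ one by one, write those of $u'$, and erase the fresh mark. At each step, apply the first rule to the third word of the line traversed, and then the second rule. Each step exchanges $z$ with another letter, so it preserves the value. The words used are distinct, and all except $u,u'$ are marked at the fresh position. So the rules do apply.

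*Adding.* Copy two values to the words having $xx$ and $yx$ at two fresh positions and no other marks. The second rule gives their sum to the word having $zx$ there.

By doubling and adding, we compute $\omega(b)$ in $O(\beta)$ steps, and we copy it to the first word of $h_b$. Give the value $0$ to the second word of $h_b$. Let $\Lambda$ be the line through $e$ and the unmarked word, and give the value $0$ to its two words other than $e$. Then $v=\sum_bZ_bh_b-\sigma\Lambda$ is congruent to $\big(\sum_bZ_b\omega(b)-\sigma\big)e$. As $\psi(e)=1$, it lies in $\operatorname{span}\mathcal A$ if and only if this coefficient vanishes.

It remains to remove the single words. The polynomial $h-(zgxx-zygx+zyyg)$ consists of words with two marks, which cancel in a balanced sum. So $v$ lies in the span of the set $\mathcal E$ consisting of $\Lambda$ and these three lines for each $b$.

Append one more position, and let $\mathcal B$ be a maximal independent subset of the lines
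$$ug\ \ (u\in\mathcal A\text{ a word}),\qquad \ell x,\ \ell y,\ \ell z\ \ (\ell\in\mathcal A\text{ a line}),\qquad \ell x,\ \ell y\ \ (\ell\in\mathcal E).$$
If $v\in\operatorname{span}\mathcal A$, then $vz=vx+vy-vg\in\operatorname{span}\mathcal B$. Conversely, extracting the coefficient of a final $z$ maps $\mathcal B$ into $\operatorname{span}\mathcal A$. In the longer words, $vz$ is the polynomial in the statement, with $\Lambda z$ in place of $\Lambda$. ∎

### 5.4. Putting everything together

*Proof of Theorem 5.1.* **Storing the bits.** For each cell $(i,i')\in[q^2]^2$, choose a uniform shift $d_{i,i'}$ modulo $q$, independently. A symbol $l$ in this cell *stores* the $\log q$ bits of $(l+d_{i,i'})\bmod q$. A Latin square of order $m$ thus stores $4s$ bits, which we read as a row of $X$. Each unknown of the bit system occupies one cell.

Let $\omega(i,i',l)$ be the contribution of these bits to $\mu$, and put $\omega=0$ on the other cells. The values of $\omega$ have $\beta=O(s^4)$ bits. Writing $\omega(L_j)=\sum_{b\in L_j}\omega(b)$, equation (2) becomes
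$$\sum_ja_j\,\omega(L_j)=\tau. \tag{6}$$

Fix a solution $X$ of (2). To store $X_j$, each of the $q^4$ cells needs a symbol in a prescribed class modulo $q$, and these classes are independent and uniform. By Chernoff's bound, with probability at least $1-2nq^3e^{-q/3}\ge0.99$, no class is prescribed more than $2q$ times in any row or column, for any $j$.

Each class has $2q$ symbols. By König's edge-colouring theorem, the cells can then be filled without repetition in a row or column. By (F5), the result extends to a Latin square. So $X$ is stored by a solution of (6) with probability at least $0.99$.

**The polynomial.** Take $\Lambda$ and $\mathcal B=\{B_1,\dots,B_\rho\}$ from Lemma 5.4, and fix any tuple $L^0$ of Latin squares. Put
$$\sigma=\tau-\sum_ja_j\omega(L^0_j),\qquad f_0=\overline{\alpha_{L^0}}-\sigma\Lambda,\qquad N=8nm^2+\rho .$$
With $\Theta=3^N(\|f_0\|_1+4)$, define
$$f=f_0+\sum_{i=1}^{\rho}\Theta^iB_i .$$
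This displays a representation with at most $N+1$ terms. The number $nm^2$ is of order $U$, while $n$ and $m^3\beta=O(q^{22}\log^4q)$ are $o(U)$. Hence $\deg f\le N=O(U)$.

For every $L$, we have $f_0-\overline{\alpha_L}=\sum_bZ_bh_b-\sigma\Lambda$, with the balanced array $Z=\sum_ja_j(\mathbf 1_{L_j}-\mathbf 1_{L^0_j})$. Lemma 5.4 gives
$$f_0-\overline{\alpha_L}\in\operatorname{span}\mathcal B\iff L\text{ satisfies (6)}. \tag{7}$$
So each solution $L$ of (6) gives a representation of $f$ with at most $N$ terms, consisting of $\alpha_L$ and a combination of $\mathcal B$.

**The converse.** Let $\alpha$ represent $f$ using a set $\mathcal C$ of at most $N$ lines. By Cramer's rule, $\operatorname{span}\mathcal C$ is cut out by integer linear forms with coefficients of absolute value at most $3^N$. The values of such a form at $f_0,B_1,\dots,B_\rho$ are integers of absolute value less than $\Theta$. Since the form vanishes at $f$, successive reduction modulo $\Theta$ shows that they all vanish. Thus $\operatorname{span}\mathcal C$ contains $f_0$ and $\mathcal B$.

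Extend $\mathcal B$ to a basis of this span by a set $\mathcal C'\subseteq\mathcal C$, so that $|\mathcal C'|\le|\mathcal C|-\rho\le8nm^2$. Modulo $\operatorname{span}\mathcal B$, the polynomial $f_0$ is a combination of $\mathcal C'$. By Lemma 5.3, this combination is some $\alpha_L$. Hence $|\mathcal C|=N$, and $L$ satisfies (6) by (7).

If a line of $\mathcal C$ has an active word, then both of its upper words are active and occur in lines of $\mathcal C'$. They cannot both be terminals, so they are adjacent vertices of one of the chosen octagons. The line therefore belongs to $\mathcal C'$. Applying Lemma 5.3 again, the part of $\alpha$ on lines with active words is exactly $\alpha_L$.

Consequently, the coefficient of $(\ell_1)_{j,b}$ in $\alpha$, divided by $-a_j$, indicates whether $b\in L_j$. We obtain $\pi_{u,c}$ by summing these indicators over the symbols that store $c$ in the cell of the unknown $u$. ∎

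*Proof of Theorem 3.1, part 4.* In Section 4, let $k$ be a power of two and $r+1=23\cdot96$. Put $q=Q^6=k^{96}$, so that $G$ has $U=q^{23}$ vertices.

For each vertex of $G$, take one unknown that lists the pointers at its six edge ends. Require, bit by bit, that the two ends of every edge agree. This is a bit system whose solutions are the families $p$. By Theorem 5.1 and averaging, there is a polynomial $f$ of weight and degree $O(U)$ such that every element of $R_0(f)$ encodes some $p$, and at least $99\%$ of all $p$ are encoded.

For fixed tables $t$, whether a vertex $u$ is violated is a function $\chi_{u,t}$ of the unknown at $u$. So the affine function
$$\sum_{u,c}\chi_{u,t}(c)\,\pi_{u,c}-1$$
takes the value $M(p,t)\ge0$ at every representation encoding $p$. Lemma 2.2 and Proposition 4.1 give
$$\operatorname{lp}(f)+1\ \ge\ Q^{\delta U}=U^{\Omega(U)} .$$
Consecutive values of $U$ have constant ratio, so the claim follows for every large $N$. ∎

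The encoding also has a consequence for algorithms of any kind.

**Corollary 5.5.** There is a randomized polynomial-time reduction, with one-sided error, from 3-SAT with $V$ clauses to the following problem with $N=O(V/\log V)$: given $f\in(x+y-z)$ of degree at most $N$ and a representation with at most $N+1$ terms, decide whether $\operatorname{wt}(f)\le N$.

*Proof.* Express negation by $v+v'=1$. A clause $a\vee b\vee c$ holds if and only if the equations $a=u_1+u_2$, $b+u_2+u_3=1$ and $c=u_3+u_4$ have a solution in bits. Pad the resulting system to the next admissible size, and apply Theorem 5.1. ∎

**Remark 5.6.** An algorithm taking time $2^{O(N)}$ times a polynomial in the input size would thus give a randomized $2^{O(V/\log V)}$ algorithm for 3-SAT. We draw no lower bound from the Exponential Time Hypothesis, since a refutation of it has been announced [Ref26]. Theorem 3.1 does not depend on that question.

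## 6. Special case: pure difference binomials

The exactness result of [HV23] requires $f$ itself to be a pure difference binomial. A different program of singly exponential size removes this requirement. It is the Steiner tree recursion of Dreyfus and Wagner [DW71], written as a linear program as in [MRC90].

*Proof of Theorem 3.1, part 3.* Assume $f\ne0$. Consider the graph whose vertices are $0$ and the words of length at most $D$. Each product $af_ib=v-v'$ of degree at most $D$ is an edge. Let $f_v$ be the coefficient of the word $v$ in $f$, and give the vertex $0$ the negative of the sum of these coefficients.

A sparsest representation is a flow on a forest with these demands. The set $S$ of vertices with nonzero demand has at most $2N$ elements. For $T\subseteq S$, put $f(T)=\sum_{u\in T}f_u$.

We derive combinations at *states* $(T,v,k)$, where $\emptyset\neq T\subseteq S$ and $k\le\operatorname{wt}(f)$, by three kinds of rules:

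1. For $u\in S$, derive $0$ at $(\{u\},u,0)$.
2. From $\alpha$ at $(T,v,k)$ and a signed product $e$ with value $v-v'$, derive $\alpha+f(T)e$ at $(T,v',k+1)$.
3. From $\alpha$ at $(T,v,k)$ and $\alpha'$ at $(T',v',k')$, derive $\alpha+\alpha'$ at $(T\cup T',v,k+k')$, provided that $T\cap T'=\emptyset$ and that $v=v'$ or $f(T')=0$.

A combination derived at $(T,v,k)$ has at most $k$ terms and the value $\sum_{u\in T}f_u(u-v)$. So those derived at the *final* states $(S,v,\operatorname{wt}(f))$ lie in $R_0(f)$. Conversely, every element of $R_0(f)$ is derived by processing each tree of its forest from the leaves to a root, and then joining the trees, each of which has total demand zero.

There are $2^{O(N)}$ rules. Give each a nonnegative variable. Require that every nonfinal state is produced and consumed in equal amounts, and that the final states are produced in total amount $1$. Map a feasible point to the sum of the terms $f(T)e$, weighted by the variables of their rules. Every derivation gives a feasible point that maps to the derived combination.

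Conversely, take a feasible point and treat the states in order of increasing $|T|+k$. To each state produced in positive amount, assign the weighted average of the results of its producing rules, applied to the points assigned earlier. By induction, this point lies in the convex hull of the combinations derivable at the state. Multiply these identities by the amounts produced and add them. The nonfinal states cancel, which expresses the image of the feasible point as a convex combination of the points at final states.

Hence the program, with objective function zero, is exact. ∎
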